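\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{asm}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ES}{\textsc{Escrow}}
\newcommand{\prog}{\operatorname{prog}}
\numberwithin{equation}{section}

\begin{document}

\title{The Optimal Complexity of Asynchronous Stochastic\\ Convex Optimization with Sample-Dependent Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to absolute constants, the complexity of smooth stochastic convex optimization on $M$ parallel workers when the time needed to compute a stochastic gradient may depend on the sample.
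Let $N=\sqrt{LD^2/\epsilon}$ and $S=\sigma^2D^2/\epsilon^2$ be the deterministic and statistical complexities of the problem.
If the gradient noise has a bounded $q$-th moment, $q\ge2$, and the computation times have a bounded $s$-th moment, $s\ge1$, then the optimal expected running time is of order
\[
N+\frac SM+N\Big(\frac SN\Big)^{\frac{q}{2s(q-1)}}.
\]
The last term is absent when times are independent of samples, and no number of workers reduces it.
We also find the optimal number of gradients when an adversary who sees the samples decides the order in which results arrive.
One accelerated method attains both bounds. It sets aside a small part of its iterate for every late gradient and merges that part back when the gradient arrives.
The lower bounds hold for all randomized methods, with computation times that are a fixed function of the sample.
\end{abstract}

\section{Introduction}

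Parallel stochastic gradient methods lose much of their speed if they wait for the slowest worker.
Asynchronous methods avoid the wait by applying late gradients, giving them a smaller step, or dropping them \cite{niu,agarwal,chen,dutta}.
When delays have nothing to do with the data, the theory of these methods is well developed, and optimal rates are known \cite{mishchenko,koloskova,tyurin,attia}.

Often, however, a gradient is late because of the sample it belongs to.
Long documents, large graphs and long episodes take more time to process, and their gradients differ systematically from those of short ones.
The results that arrive first are then a biased sample.
Dropping the others changes the objective, while waiting for them gives up the benefit of asynchrony.
The difficulty is greatest for accelerated methods, which accumulate errors.
To our knowledge, neither an accelerated rate for an asynchronous method nor the minimax complexity of smooth convex problems was known in this setting.

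We settle the question for the two usual measures of cost.
The first is expected running time, when the $s$-th moment of each computation time is at most $h^s$.
The second is the number of gradients that a method must receive when it keeps all $M$ workers busy and an adversary orders the arrivals.
With $N$ and $S$ as in the abstract and $\theta=q/(2(q-1))\in[1/2,1]$, the optimal costs are of order
\[
h\Big(N+\frac SM+N(S/N)^{\theta/s}\Big)
\qquad\text{and}\qquad
MN+S+MS^{\theta}N^{1-\theta}.
\]
In each expression the first two terms are the familiar ones, and the third is the price of dependence between delays and samples.
Suppose, for example, that only the mean computation time is bounded.
Under a variance bound on the noise, the worst case then admits no parallel speedup at all.
Under bounded noise, the speedup is linear up to $\sqrt{S/N}$ workers and stops there, whereas it continues up to $S/N$ workers for sample-independent delays.

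Our method gives every sample the same weight within its batch, however late it arrives.
A late gradient is not applied to the current iterate.
It is applied to a stored copy of the iterate that it should have influenced, and the result is averaged into the current iterate.
The error that this causes does not depend on the length of the delay, and it enters the rate as a variance would, although the late samples are chosen adversarially.

\subsection{Related work}

The serial complexity $N+S$ is due to Nemirovski and Yudin \cite{nemirovski} and Lan \cite{lan}, and accelerated mini-batching parallelizes it \cite{cotter}.
Delays that are independent of the samples are studied in \cite{agarwal,woodworth18,arjevani20,stich}, and guarantees that depend on $M$ instead of the largest delay appear in \cite{mishchenko,koloskova}.
Tyurin and Richt\'arik \cite{tyurin} obtain optimal running times for fixed worker speeds; see also \cite{ringmaster}, and \cite{mindflayer} for random computation times.
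The accelerated methods of \cite{tyurin,attia} drop stale gradients, which keeps their batches unbiased only if lateness carries no information about the sample.

Less is known when it does.
Mania et al.\ \cite{mania} point out that samples numbered by completion time need not have the right distribution.
They number samples in the order in which they are drawn, and analyze iterates that contain updates not yet written.
Our proof uses both devices.
Alistarh et al.\ \cite{alistarh} analyze stochastic gradient descent against an adaptive scheduler with bounded delays.
For convex losses with almost surely bounded gradients, Mishchenko et al.\ \cite{mishchenko} obtain error of order $\sqrt{M/K}$ from $K$ gradients, by an argument that allows any arrival order.
The closest work is that of Dahan et al.\ \cite{dahan}.
They give a momentum method for data-dependent delays, and for smooth convex objectives they state a non-accelerated guarantee matching one known for data-independent delays.
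Our lower bounds show that in the model studied here, with only a variance bound, the two kinds of delay cannot have the same complexity (Remark~\ref{rem:additive}).
A guarantee of that form therefore needs a further restriction on the noise or on the delays.

Several ingredients of our proofs come from elsewhere.
The outer recursion is that of \cite{lan}.
Making up for an error at a later step is the principle of error feedback \cite{stich}.
Averaging a stale model into the current one is used in \cite{xie}, and conservation of weight is the basis of push-sum \cite{kempe}.
Our hard function is a variant of Nesterov's chain \cite{nesterov}, with a flat region as in \cite{woodworth16} and bounded slopes as in \cite{woodworth21}.
Its oracle reveals a new coordinate with small probability, as in \cite{arjevani23,woodworth21}.

\section{Sample-Dependent Delays}

\paragraph{Preliminaries and Notation}
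Let $\cX=\{x\in\RR^d:\|x\|\le D\}$, where $\|\cdot\|$ is the Euclidean norm.
We minimize over $\cX$ a convex function $f:\RR^d\to\RR$ whose gradient is $L$-Lipschitz, and $x^*$ denotes a minimizer over $\cX$.
For a scalar or vector random variable we write $\|Z\|_{q}=(\EE\|Z\|^q)^{1/q}$, with the essential supremum for $q=\infty$.
The function is accessed through an oracle $g(x,\xi)$, where $\xi$ is a random sample.

\begin{asm}[Noise]\label{asm:noise}
For some $q\in[2,\infty]$ and $\sigma>0$, and for all $x\in\cX$,
\[
\EE\, g(x,\xi)=\nabla f(x),\qquad \|g(x,\xi)-\nabla f(x)\|_{q}\le\sigma .
\]
\end{asm}

A method is \emph{$\epsilon$-accurate} if its output $\hat x\in\cX$ satisfies $\EE f(\hat x)-f(x^*)\le\epsilon$.
Throughout,
\[
N=\sqrt{\frac{LD^2}{\epsilon}},\qquad S=\frac{\sigma^2D^2}{\epsilon^2},\qquad U=\max\Big\{1,\frac SN\Big\},\qquad \alpha=1-\frac1q,\qquad \theta=\frac1{2\alpha}.
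\]
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants.

\paragraph{Jobs and Their Order}
A server controls $M$ workers.
It \emph{dispatches a job} by sending a point $x\in\cX$ to a free worker.
The worker draws a sample $\xi$ and later returns $g(x,\xi)$. Until then the job is \emph{pending}.
Communication and the server's own computations take no time.
Following \cite{mania}, we number jobs in the order of dispatch.

\begin{asm}[Fresh samples]\label{asm:fresh}
The sample $\xi_j$ of job $j$ is independent of the history up to its dispatch.
This history includes the point sent with job $j$ and the samples of all earlier jobs, pending or not.
\end{asm}

We assume no independence between $\xi_j$ and anything that happens after the dispatch.

\paragraph{Two Measures of Cost}
In both definitions the method may be randomized and knows all parameters.
It must be $\epsilon$-accurate for every dimension, function, oracle and admissible pattern of delays.

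\begin{definition}[Time complexity]
Let $s\in[1,\infty]$ and $h>0$.
Job $j$ takes time $T_j$, where $\|T_j\|_s\le h$ conditionally on the history up to its dispatch. The joint law of $\xi_j$ and $T_j$ is otherwise arbitrary.
A method may read the clock, leave workers idle and abort jobs, taking finitely many actions in any bounded interval. An aborted job returns nothing.
Then $T^*(\epsilon)$ is the infimum, over $\epsilon$-accurate methods, of the worst-case expectation of the stopping time $\cT$.
\end{definition}

\begin{definition}[Gradient complexity]
A \emph{never-idle} method starts $M$ jobs, never aborts, and dispatches a new job whenever one returns.
The next job to return is chosen by an adversary who sees the whole history, including the samples of pending jobs. Some jobs may never return.
Then $K^*(\epsilon)$ is the least $K$ for which some $\epsilon$-accurate never-idle method always stops after at most $K$ results.
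\end{definition}

Our main result determines both quantities.

\begin{theorem}\label{thm:main}
For all $M\ge1$, $q\in[2,\infty]$, $s\in[1,\infty]$ and $0<\epsilon\le LD^2/4096$,
\[
T^*(\epsilon)\asymp h\Big(\frac SM+N\,U^{\theta/s}\Big)
\qquad\text{and}\qquad
K^*(\epsilon)\asymp S+MN\,U^{\theta}.
\]
\end{theorem}

These are the expressions of the introduction, since $U^a\asymp1+(S/N)^a$ for $0\le a\le1$.
The first says that the speedup is linear up to $M\asymp U^{1-\theta/s}$ workers and does not grow beyond that.
Solving the second for $\epsilon$ gives the optimal error after $K$ results, within the range of the theorem.
At the two ends of the scale of noise conditions it is
\begin{align*}
q=2:&\qquad \frac{LD^2M^2}{K^2}+\sigma D\sqrt{\frac MK},\\
q=\infty:&\qquad \frac{LD^2M^2}{K^2}+\frac{\sigma D}{\sqrt K}+(LD^2)^{1/5}\Big(\frac{\sigma DM}{K}\Big)^{4/5}.
\end{align*}
We prove the upper bounds in \S\ref{sec:upper} and the lower bounds in \S\ref{sec:lower}.

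\section{Analyzing \ES{}}\label{sec:upper}

Our method, \ES{} (Alg.~\ref{alg}), runs for $R$ rounds.
Round $t$ dispatches exactly $B$ jobs at one point $y_t$.
It closes once these have been dispatched and at most $m$ jobs, counted over all rounds, are pending. The integer $m$ satisfies $0\le m\le B/2$.

Let $P_t$ be the set of jobs pending when round $t$ closes, with $P_0=\emptyset$.
We call $\mathcal L_t=P_t\setminus P_{t-1}$ the \emph{late} jobs of round $t$.
The set $\mathcal R_t=P_{t-1}\setminus P_t$ consists of the late jobs of earlier rounds that return during round $t$.
Write $g_j$ for the result of job $j$, and $\hat g_t$ for the average result of the jobs of round $t$ that are not late. There are at least $B/2$ of them.

Let $\lambda,\rho>0$. To each late job we attach a correction and a point,
\begin{equation}\label{eq:w}
c_j=\frac tB\,(g_j-\hat g_t),\qquad w_j=z_t-\frac{c_j}{\rho}\qquad(j\in\mathcal L_t).
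\end{equation}
These are well defined as soon as round $t$ closes, although the server can compute them only when job $j$ returns.
Each pending late job holds weight $\rho$, and the server holds the remaining weight
\[
\Lambda_t=\lambda+\rho\,(m-|P_t|)\ \ge\ \lambda .
\]

\begin{algorithm}[h]
\caption{\ES{}}\label{alg}
\begin{algorithmic}[1]
\STATE $x_0=z_0=0$, and $A_t=t(t+1)/2$ for all $t\ge0$
\FOR{$t=1,\dots,R$}
\STATE $y_t=(A_{t-1}x_{t-1}+t\,z_{t-1})/A_t$
\STATE dispatch $B$ jobs at $y_t$, each as soon as a worker is free
\STATE wait until at most $m$ jobs are pending
\STATE compute $\hat g_t$, and $w_j$ for all $j\in\mathcal R_t$
\STATE $\displaystyle z_t=\arg\min_{z\in\cX}\Big\{t\langle\hat g_t,z\rangle+\frac{\Lambda_{t-1}}2\|z-z_{t-1}\|^2+\frac\rho2\sum_{j\in\mathcal R_t}\|z-w_j\|^2\Big\}$
\STATE $x_t=(A_{t-1}x_{t-1}+t\,z_t)/A_t$
\ENDFOR
\STATE output $x_R$
\end{algorithmic}
\end{algorithm}

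Line 7 is one projected gradient step from a weighted average of $z_{t-1}$ and the returning points $w_j$.
The server stores $z_t$ and $\hat g_t$ for each round that still has a pending job, and it never aborts a job.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{asm:noise} and~\ref{asm:fresh} hold. Put $Q=R(R+1)^2$ and
\[
\lambda=4L+\frac\sigma D\sqrt{\frac QB},\qquad \rho=\frac{\sigma\sqrt Q}{mD}\Big(\frac mB\Big)^{\alpha},
\]
where $\rho$ is not needed if $m=0$. However the order of the results depends on the samples,
\[
\EE f(x_R)-f(x^*)\le\frac{4LD^2}{R^2}+\frac{2\sigma D}{\sqrt{RB}}+\frac{3\sigma D}{\sqrt R}\Big(\frac mB\Big)^{\alpha}.
\]
\end{theorem}

The first two terms are those of synchronous accelerated mini-batching.
The third involves the fraction of jobs that may be late, but not how late they are.

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\bar g_t$ be the average of all $B$ results of round $t$, including the late ones.
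This average is unbiased, but the server does not have it when it computes $z_t$.
By \eqref{eq:w},
\begin{equation}\label{eq:full}
t\,\bar g_t=t\,\hat g_t+\sum_{j\in\mathcal L_t}c_j .
\end{equation}
We measure the distance to the optimum with a potential that includes the points of the pending jobs:
\[
\Psi_t=\frac{\Lambda_t}2\|z_t-x^*\|^2+\frac\rho2\sum_{j\in P_t}\|w_j-x^*\|^2 .
\]
The first lemma shows that $\Psi_t$ changes almost as if the step had been taken with $\bar g_t$.

\begin{lemma}\label{lem:potential}
For every realization and every round $t$,
\[
t\langle\bar g_t,z_t-x^*\rangle\le\Psi_{t-1}-\Psi_t-\frac\lambda2\|z_t-z_{t-1}\|^2+\frac1{2\rho}\sum_{j\in\mathcal L_t}\|c_j\|^2 .
\]
\end{lemma}

\begin{proof}
Since $|P_t|=|P_{t-1}|-|\mathcal R_t|+|\mathcal L_t|$, the objective in line 7 is strongly convex with parameter
\[
\Lambda_{t-1}+\rho|\mathcal R_t|=\Lambda_t+\rho|\mathcal L_t| .
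\]
Its value at $x^*$ therefore exceeds its value at $z_t$ by at least $\frac12(\Lambda_t+\rho|\mathcal L_t|)\|z_t-x^*\|^2$.
Dropping the nonnegative terms $\|z_t-w_j\|^2$ and using $\Lambda_{t-1}\ge\lambda$ gives
\begin{align*}
t\langle\hat g_t,z_t-x^*\rangle\le{}&\frac{\Lambda_{t-1}}2\|z_{t-1}-x^*\|^2+\frac\rho2\sum_{j\in\mathcal R_t}\|w_j-x^*\|^2\\
&-\frac{\Lambda_t+\rho|\mathcal L_t|}2\|z_t-x^*\|^2-\frac\lambda2\|z_t-z_{t-1}\|^2 .
\end{align*}
For $j\in\mathcal L_t$, expanding $\|w_j-x^*\|^2$ gives
\[
\langle c_j,z_t-x^*\rangle=\frac\rho2\|z_t-x^*\|^2-\frac\rho2\|w_j-x^*\|^2+\frac{\|c_j\|^2}{2\rho}.
\]
Add these identities to the inequality and use \eqref{eq:full}.
The result is the claim, because the jobs in $P_{t-1}\cap P_t$ cancel in $\Psi_{t-1}-\Psi_t$.
\end{proof}

The late jobs may be those with the largest noise. The next lemma bounds what the adversary can gain from that choice.

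\begin{lemma}\label{lem:late}
If $m\ge1$, then
$\displaystyle\EE\sum_{j\in\mathcal L_t}\|c_j\|^2\le\frac{6t^2\sigma^2}{m}\Big(\frac mB\Big)^{2\alpha}$.
\end{lemma}

\begin{proof}
For the $B$ jobs of round $t$ let $\zeta_j=g_j-\nabla f(y_t)$.
Put $Z=(B^{-1}\sum_j\|\zeta_j\|^q)^{1/q}$, or $Z=\max_j\|\zeta_j\|$ if $q=\infty$.
The two assumptions and Jensen's inequality give $\EE Z^2\le\sigma^2$.
As $|\mathcal L_t|\le m$, H\"older's inequality gives
\[
\sum_{j\in\mathcal L_t}\|\zeta_j\|^2\le m\,(B/m)^{2/q}Z^2 .
\]
The vector $\hat g_t-\nabla f(y_t)$ is an average of at least $B/2$ of the $\zeta_j$, so its squared norm is at most $\frac2B\sum_j\|\zeta_j\|^2\le2Z^2$. Hence
\[
\sum_{j\in\mathcal L_t}\|g_j-\hat g_t\|^2\le2m(B/m)^{2/q}Z^2+4mZ^2\le6m(B/m)^{2/q}Z^2 .
\]
This holds for every realization. Multiply by $t^2/B^2$ and take expectations.
\end{proof}

\subsubsection{Combining the bounds}

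The remaining steps follow the analysis of accelerated stochastic approximation \cite{lan}.
Let $\Delta_t=f(x_t)-f(x^*)$, and let $\ell(x)=f(y_t)+\langle\nabla f(y_t),x-y_t\rangle$.
We have $x_t-y_t=\frac t{A_t}(z_t-z_{t-1})$ and $t^2\le2A_t$, so smoothness gives
$A_tf(x_t)\le A_t\ell(x_t)+L\|z_t-z_{t-1}\|^2$.
Since $\ell$ is affine,
\[
A_t\ell(x_t)=A_{t-1}\ell(x_{t-1})+t\,\ell(x^*)+t\langle\nabla f(y_t),z_t-x^*\rangle .
\]
Using $\ell\le f$, we obtain
\[
A_t\Delta_t\le A_{t-1}\Delta_{t-1}+t\langle\nabla f(y_t),z_t-x^*\rangle+L\|z_t-z_{t-1}\|^2 .
\]
Put $e_t=\bar g_t-\nabla f(y_t)$. Because $\lambda/2-L\ge\lambda/4$,
\[
-t\langle e_t,z_t-z_{t-1}\rangle-\Big(\frac\lambda2-L\Big)\|z_t-z_{t-1}\|^2\le\frac{t^2\|e_t\|^2}\lambda .
\]
Together with Lemma~\ref{lem:potential}, the last two displays give
\begin{equation}\label{eq:rec}
A_t\Delta_t+\Psi_t\le A_{t-1}\Delta_{t-1}+\Psi_{t-1}-t\langle e_t,z_{t-1}-x^*\rangle+\frac{t^2\|e_t\|^2}\lambda+\frac1{2\rho}\sum_{j\in\mathcal L_t}\|c_j\|^2 .
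\end{equation}

Round $t$ consists of jobs $(t-1)B+1,\dots,tB$, whatever the delays are, and $y_t$ and $z_{t-1}$ are fixed before the first of them is dispatched.
By Assumption~\ref{asm:fresh}, the samples of these jobs are independent of each other and of $(y_t,z_{t-1})$.
Thus $\EE\langle e_t,z_{t-1}-x^*\rangle=0$ and $\EE\|e_t\|^2\le\sigma^2/B$.

We sum \eqref{eq:rec} over $t$ and take expectations.
Using $\Psi_R\ge0$, $\Psi_0\le(\lambda+\rho m)D^2/2$, $\sum_{t\le R}t^2\le Q/3$ and Lemma~\ref{lem:late}, we get
\begin{align*}
A_R\,\EE\Delta_R&\le\frac{\lambda D^2}2+\frac{Q\sigma^2}{3B\lambda}+\frac{\rho mD^2}2+\frac{Q\sigma^2}{\rho m}\Big(\frac mB\Big)^{2\alpha}\\
&\le2LD^2+\frac56\,\sigma D\sqrt{\frac QB}+\frac32\,\sigma D\sqrt Q\Big(\frac mB\Big)^\alpha ,
\end{align*}
where the terms containing $m$ are absent if $m=0$.
Dividing by $A_R$ and using $\sqrt Q/A_R=2/\sqrt R$ proves Theorem~\ref{thm:upper}.\qed

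\subsection{The upper bounds of Theorem~\ref{thm:main}}

We first bound the running time of a given number of rounds.

\begin{lemma}\label{lem:time}
If $\|T_j\|_s\le h$ for every job, then the running time of \ES{} satisfies
\[
\EE\,\cT\le\frac{RBh}M+2Rh\Big(\frac B{m+1}\Big)^{1/s}.
\]
\end{lemma}

\begin{proof}
While the method is in line 4, all workers are busy. The total time spent there is therefore at most $\sum_jT_j/M$, where the sum is over all $RB$ jobs.

Fix $\tau>0$. Once the method has waited in line 5 for longer than $\tau$, at least $m+1$ jobs are pending, and each has been running for longer than $\tau$.
Job $j$ is in that state for a total time of at most $(T_j-\tau)_+$. Hence
\[
\cT\le\frac1M\sum_jT_j+R\tau+\frac1{m+1}\sum_j(T_j-\tau)_+ .
\]
Take $\tau=h(B/(m+1))^{1/s}$.
For finite $s$ we have $\EE(T_j-\tau)_+\le h^s/\tau^{s-1}=\tau(m+1)/B$, so the last term has expectation at most $R\tau$.
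For $s=\infty$ it vanishes.
\end{proof}

Set $R=\lceil36N\rceil$, and suppose that $B\ge U$ and $m/B\le U^{-\theta}$.
Then $(m/B)^\alpha\le U^{-1/2}$ and $\sigma D=\epsilon\sqrt S\le\epsilon\sqrt{NU}$.
Theorem~\ref{thm:upper} bounds the error by
\[
\epsilon\Big(\frac{4N^2}{R^2}+5\sqrt{\frac NR}\Big)\le\epsilon .
\]
Both of the following choices satisfy these two conditions, as well as $m\le B/2$.

\paragraph{Time}
Take $B=\lceil2U\rceil$ and $m=\lfloor U^{1-\theta}\rfloor$.
Then $RB\lesssim N+S$ and $B/(m+1)\le3U^\theta$.
Lemma~\ref{lem:time} gives $\EE\,\cT\lesssim h(S/M+NU^{\theta/s})$.
This choice uses no knowledge of $M$, $h$ or $s$.

\paragraph{Gradients}
Take $m=M-1$ and $B=\lceil2\max\{U,MU^\theta\}\rceil$.
The wait in line 5 now ends as soon as a worker is free, so the method is never idle.
It receives at most $RB\lesssim S+MNU^\theta$ results.

\subsection{Comparison with waiting and with dropping}

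\begin{itemize}
\item Waiting for every job is the case $m=0$.
With $B=\lceil2U\rceil$, the same analysis gives time $O(h(S/M+NU^{1/s}))$.
By Theorem~\ref{thm:main} this is optimal when $q=2$, so under a variance bound alone asynchrony cannot improve the worst-case running time.
For $q>2$, \ES{} reduces the exponent from $1/s$ to $\theta/s$, and for bounded noise it halves it.

\item Dropping the late jobs leaves a bias that can be of order $\sigma(m/B)^\alpha$.
The usual analysis of acceleration with inexact gradients \cite{daspremont} then adds $\sigma D(m/B)^\alpha$ to the error.
The corresponding term of Theorem~\ref{thm:upper} is smaller by a factor of order $\sqrt R$.

\item Waiting fails if some jobs never return.
With $m=M-1$, \ES{} keeps its guarantee as long as one worker continues to respond, and it needs no bound on the gradients or on the delays.
\end{itemize}

\section{Matching Lower Bounds}\label{sec:lower}

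In our hard instances the informative samples are rare and slow.
Let the sample be a bit $b$ with $\Pr(b=1)=p$, and let a job take time
\begin{equation}\label{eq:dur}
\frac h2\quad\text{if }b=0,\qquad\qquad H=\frac{h}{2p^{1/s}}\quad\text{if }b=1 .
\end{equation}
These durations are admissible, since their $s$-norm is at most $h/2+Hp^{1/s}=h$.
We will also use
\begin{equation}\label{eq:bern}
\|b/p-1\|_q\le\sqrt2\,p^{-\alpha}.
\end{equation}
For finite $q$ this follows from $\EE|b/p-1|^q\le p^{1-q}+1\le2p^{1-q}$, and for $q=\infty$ it is immediate.

\begin{theorem}\label{thm:lower}
Let $N\ge64$. Every $\epsilon$-accurate method has $\EE\,\cT\gtrsim h(S/M+NU^{\theta/s})$ on some instance whose durations are constant or of the form \eqref{eq:dur}.
Every $\epsilon$-accurate never-idle method needs $K\gtrsim S+MNU^\theta$ results.
\end{theorem}

The workers in these instances are identical, and the duration of a job depends only on its own sample.
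An adaptive adversary is therefore no more harmful, in the worst case, than a data set in which some samples are slow.

\subsection{Proof of Theorem~\ref{thm:lower}}

We build a function whose relevant coordinates must be found one after another, each by a slow job. Set
\[
n=2\Big\lfloor\frac N{32}\Big\rfloor,\qquad\delta=\frac D{2n^{3/2}},\qquad\gamma=\frac{32\,\epsilon\sqrt n}D,\qquad p_0=\min\Big\{1,\Big(\frac{256N}S\Big)^\theta\Big\}.
\]
Then $n\ge4$ and $N/32\le n\le N/16$.
Let $d=nW$ for a large integer $W$, and view $x\in\RR^d$ as $n$ blocks of length $W$.
For $\pi\in\{1,\dots,W\}^n$, let $x[i]$ be coordinate $\pi_i$ of block $i$, and put $x[n+1]=0$.
Let $\phi$ be the convex function with $\phi(0)=0$ and
\[
\phi'(r)=\gamma\min\{1,\max\{0,r/\delta-1\}\}.
\]
Define $F_0=0$ and
\[
F_k(x)=-\gamma\,x[1]+\sum_{i=1}^{k-1}\phi\big(x[i]-x[i+1]\big)\qquad(1\le k\le n+1).
\]
For $k\le n$, the function $F_k$ depends on $\pi$ only through $\pi_1,\dots,\pi_k$.
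The objective is $f=F_{n+1}$.

Let $\prog(x)$ be the largest $i$ with $|x[i]|>\delta/2$, or $0$ if there is none.
The oracle is $g(x,b)=G_{\prog(x)}(x,b)$, where
\[
G_k(x,b)=\nabla F_k(x)+\frac bp\big(\nabla F_{k+1}(x)-\nabla F_k(x)\big).
\]

\begin{lemma}\label{lem:chain}
For every $\pi$ and every $p\in[p_0,1]$, the function $f$ is convex and $L$-smooth, and the oracle satisfies Assumption~\ref{asm:noise}.
If $\prog(x)\le n/2$, then $f(x)-f(x^*)\ge4\epsilon$.
\end{lemma}

\begin{proof}
Put $r_i=x[i]-x[i+1]$.
The linear map $x\mapsto(r_1,\dots,r_n)$ has norm at most $2$, and $\phi'$ is nondecreasing and $(\gamma/\delta)$-Lipschitz.
So $f$ is convex, with smoothness constant at most $4\gamma/\delta=256\,\epsilon n^2/D^2\le L$.

Let $k=\prog(x)$. For $i>k$ we have $r_i\le\delta$, and hence $\phi'(r_i)=0$.
Thus $\nabla f(x)=\nabla F_{k+1}(x)$, and the oracle is unbiased.
Its noise is $(b/p-1)(\nabla F_{k+1}(x)-\nabla F_k(x))$, and the second factor has norm at most $\sqrt2\,\gamma$.
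If $p=1$ there is no noise.
Otherwise $p^\alpha\ge16\sqrt{N/S}$, and \eqref{eq:bern} bounds the $q$-norm of the noise by
\[
2\gamma p^{-\alpha}\le\frac{64\,\epsilon\sqrt n}D\cdot\frac{\sqrt S}{16\sqrt N}\le\frac{\epsilon\sqrt S}D=\sigma .
\]

Finally, $f(x)=\sum_{i=1}^n(\phi(r_i)-\gamma r_i)$.
Each summand is at least $-\frac32\gamma\delta$, with equality at $r_i=2\delta$.
The point with $x[i]=2\delta(n+1-i)$ and zeros elsewhere has squared norm at most $4\delta^2n^3=D^2$.
Hence $f(x^*)=-\frac32n\gamma\delta$.
When $r_i\le\delta$, the summand equals $-\gamma r_i\ge-\gamma\delta$.
If $\prog(x)\le n/2$, this applies to at least $n/2$ summands, and $f(x)-f(x^*)\ge n\gamma\delta/4=4\epsilon$.
\end{proof}

Next we show that a method finds at most one relevant coordinate in each time interval of length $H$, however many workers it has.

\begin{lemma}\label{lem:depth}
Fix $p\in[p_0,1]$, use the durations \eqref{eq:dur}, and let $W$ be large enough.
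If a method is $\epsilon$-accurate for every $\pi$, then $\Pr(\cT\ge nH/2)\ge1/2$ for some $\pi$.
\end{lemma}

\begin{proof}
Draw $\pi$ uniformly. Condition on the random seed of the method and on the sequence of bits $b_1,b_2,\dots$, all of which are independent of $\pi$.
For $0\le k<n/2$, call the interval $[kH,(k+1)H)$ \emph{epoch $k$}.

Let $\prog_k(x)$ be defined like $\prog(x)$, but using only the indices $i\le k$.
Consider a modified run in which a job dispatched at $x$ during epoch $k$ returns $G_{\prog_k(x)}(x,b)$.
This result is determined by $x$ and $\pi_1,\dots,\pi_k$ if $b=0$, and by $x$ and $\pi_1,\dots,\pi_{k+1}$ if $b=1$.
A result received before time $(k+1)H$ comes either from a job with $b=0$ dispatched in an epoch at most $k$, or from a job with $b=1$ dispatched in an epoch at most $k-1$.
By induction over the events of the run, the modified run before time $(k+1)H$ is therefore a function of $\pi_1,\dots,\pi_k$.

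In the modified run, let $\mathcal Q_k$ contain the points of all jobs that are dispatched in epoch $k$ and not aborted in that epoch.
Add the output to $\mathcal Q_k$ if the method stops in epoch $k$.
This set is a function of $\pi_1,\dots,\pi_k$.
Within the epoch each worker finishes at most $2H/h$ of these jobs and leaves at most one running, so $|\mathcal Q_k|\le M(2H/h+1)+1$.

A point of $\cX$ has at most $4D^2/\delta^2$ coordinates of absolute value above $\delta/2$.
For $x\in\mathcal Q_k$ and $i>k$, the index $\pi_i$ is uniform given $\pi_1,\dots,\pi_k$, so $|x[i]|>\delta/2$ has probability at most $4D^2/(\delta^2W)$.
Let $\mathcal E$ be the event that $\prog(x)\le k$ for every $k<n/2$ and every $x\in\mathcal Q_k$.
By a union bound,
\[
\Pr(\mathcal E^c)\le n^2\big(M(2H/h+1)+1\big)\frac{4D^2}{\delta^2W}\le\frac14
\]
for large $W$. The bound does not depend on the seed or the bits, so we now remove the conditioning.

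On $\mathcal E$ we have $\prog_k(x)=\prog(x)$ for all $x\in\mathcal Q_k$.
Every result delivered in the modified run is then the one that the true oracle gives, and the two runs coincide before time $nH/2$.
If also $\cT<nH/2$, the output has error at least $4\epsilon$ by Lemma~\ref{lem:chain}.
By Markov's inequality, such an error has probability at most $1/4$.
Hence $\Pr(\cT<nH/2)\le1/2$ on average over $\pi$, and so for some $\pi$.
\end{proof}

The last lemma uses one-dimensional quadratics, and is proved in Appendix~\ref{app}.
Its first part is the classical statistical bound \cite{nemirovski}. Its second part is needed only for Remark~\ref{rem:additive}.

\begin{lemma}\label{lem:quad}
Let $N\ge64$ and $S\ge4096$. For every $\epsilon$-accurate method there are quadratic instances, with noise that does not depend on the query point, on which
\begin{enumerate}
\item[(a)] all durations equal $h$ and $\EE\,\cT\gtrsim hS/M$;
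\item[(b)] the durations are of the form \eqref{eq:dur} and $\EE\,\cT\gtrsim hS^{\theta/s}$.
\end{enumerate}
\end{lemma}

\subsubsection{Combining the bounds}

Lemma~\ref{lem:depth} with $p=p_0$ gives an instance with
\[
\EE\,\cT\ge\frac{nH}4\ge\frac{hN}{256}\,p_0^{-1/s}\gtrsim hNU^{\theta/s}.
\]
If $S<4096$, then $S/M\le64N$, and this is already the claimed bound.
Otherwise Lemma~\ref{lem:quad}(a) supplies the term $hS/M$. This proves the first statement of Theorem~\ref{thm:lower}.

Now take an $\epsilon$-accurate never-idle method that stops after at most $K$ results.
Run it on the same instances with $s=1$, delivering the results in the order given by the durations and breaking ties by job number.
An adversary can produce this order, so the method is $\epsilon$-accurate on these instances, which is all that the proofs above require.
It dispatches at most $K+M$ jobs and keeps every worker busy, so $M\,\EE\,\cT\le(K+M)h$. Therefore
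\[
K+M\gtrsim S+MNU^\theta .
\]
It remains to check that $K>M$.
Apply Lemma~\ref{lem:depth} with $p=1$, so that every job takes time $H$.
If $K\le M$, the method stops by time $H<nH/2$, which contradicts the lemma.
This proves Theorem~\ref{thm:lower}, and with \S\ref{sec:upper} it proves Theorem~\ref{thm:main}.\qed

\begin{remark}\label{rem:additive}
For $q=2$ and $s=1$, Lemma~\ref{lem:quad}(b) gives $\EE\,\cT\gtrsim hS$, and hence $K+M\gtrsim MS$.
The loss of all parallel speedup under a variance bound thus occurs already in one dimension, when every sample gradient is the gradient of a smooth convex quadratic.
\end{remark}

\section{Conclusions and Open Problems}

We have found the optimal running time and the optimal number of gradients for smooth stochastic convex optimization when delays depend on the samples.
The dependence adds one term to each complexity, and the size of that term is set by the tails of the noise and of the computation times.
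Acceleration remains possible, and a method that reserves a fixed weight for each late job is optimal under both measures.

Several questions remain.
\begin{enumerate}
\item The oracle of Lemma~\ref{lem:chain} is not smooth in $x$ for a fixed sample.
When every sample loss is smooth and convex, Lemma~\ref{lem:quad}(b) gives only $hS^{\theta/s}$ in place of $hN(S/N)^{\theta/s}$.
Can variance reduction reach the smaller value?

\item Our lower bound uses a very large dimension. What is the complexity when $d$ is fixed or comparable to $N$?

\item Our time bounds use the same $h$ for all workers.
What is the optimal time when workers have different speeds, as in \cite{tyurin}, and durations also depend on the samples?

\item \ES{} is tuned using $L$, $D$, $\sigma$, $q$ and $\epsilon$.
Can one method be optimal for all $q$ at once, and what is the optimal time for $q<2$?
\end{enumerate}

\appendix
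\section{Omitted Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:quad}}

Let $d=1$, $\mu=16\epsilon/D^2\le L$ and $f_\pm(x)=\frac\mu2(x\mp D)^2$.
Call an output $\hat x$ \emph{wrong} for $f_\pm$ if $\pm\hat x\le0$.
A wrong output has error at least $\mu D^2/2=8\epsilon$.
An $\epsilon$-accurate method is therefore wrong with probability at most $1/8$ under each sign.

\paragraph{Part (a)}
Let $\beta=2\mu D/\sigma=32/\sqrt S\le1/2$.
The sample is a sign $\xi\in\{-1,1\}$ with mean $\pm\beta$, and $g(x,\xi)=\mu x-\sigma\xi/2$.
This oracle is unbiased for $f_\pm$, and its noise is at most $\sigma$ in absolute value.
Every job takes time $h$, so we may regard each sample as drawn when its job returns.

Suppose that $\EE\,\cT\le\bar T$ under both signs.
Run the method until time $8\bar T$ and guess the sign of its output, guessing arbitrarily if it has not stopped.
This test uses at most $k=\lfloor8M\bar T/h\rfloor$ independent samples.
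It errs with probability at most $1/8+1/8$ under each sign.
The two laws of $k$ samples are thus at total variation distance at least $1/2$, and Pinsker's inequality gives
\[
\frac12\le k\,\beta\ln\frac{1+\beta}{1-\beta}\le3k\beta^2 .
\]
Hence $k\ge S/6144$, and $\bar T\gtrsim hS/M$.

\paragraph{Part (b)}
Let $p=(512/S)^\theta\le1$, use the durations \eqref{eq:dur}, and let $g(x,b)=\mu x\mp\mu Db/p$.
This oracle is unbiased for $f_\pm$.
By \eqref{eq:bern}, its noise has $q$-norm at most $\sqrt2\,\mu Dp^{-\alpha}=\sigma$.

Run the method under both signs with the same seed and the same bits.
Before time $H$ only jobs with $b=0$ return, and their results do not depend on the sign, so the two runs coincide.
If they stop before time $H$, their common output is wrong for at least one sign.
Hence $\Pr(\cT<H)\le1/4$, and
\[
\EE\,\cT\ge\frac{3H}4=\frac{3h}8\Big(\frac S{512}\Big)^{\theta/s}\gtrsim hS^{\theta/s}.
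\]
This completes the proof.\qed

\end{document}
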